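# Locally Private PCA of Low Rank Data: What Is One Round of Interaction Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-dimensional Principal Component Analysis (PCA) under $\epsilon$-local differential privacy, $\epsilon\le1$, when the data lie on or near the principal subspace and the protocol has $T$ rounds. For bounded data of fixed dimension with well-conditioned leading eigenvalues, we determine the sample complexity up to a constant factor, simultaneously in the accuracy, the noise level, $\epsilon$ and $T$. The answer depends on the rank. For noiseless data, fixed $T$ and $N=n\epsilon^2$, the optimal squared subspace distance is $e^{-\Theta(N)}$ for $k=1$, $\Theta(N^{-2T})$ for $k=2$, and $\Theta(N^{-T})$ for every $k\ge3$. We then show that the cause is geometric. If the data are an unknown linear image of a known $d$-dimensional law, accuracy $\alpha$ takes $T\alpha^{-\min(d,2)/T}/\epsilon^2$ users, up to a logarithmic factor. Finally, for noiseless row sparse data of fixed sparsity, the ambient dimension $p$ adds only $\Theta(\log p/\epsilon^2)$ users.

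## 1 Introduction

PCA is most useful when the data are close to a low dimensional subspace. Without privacy, this is also the easiest situation: $k$ generic records in a $k$-dimensional subspace determine it exactly.

Under local differential privacy (LDP), each user randomizes a record before releasing it, and it is unclear how much of this advantage survives. [Wang and Xu, 2019] gave a non-interactive lower bound proportional to the effective noise variance $\lambda_1\lambda_{k+1}/(\lambda_k-\lambda_{k+1})^2$. Their upper bound is larger by a factor $\lambda_1/\lambda_{k+1}$. For exactly low rank data, the lower bound is zero and the upper bound does not improve.

Interaction offers a way to exploit low rank. Once a rough subspace is announced, users can magnify their residuals before adding noise. Rounds are expensive, however, which leads to our main question.

**When the data are (nearly) of rank $k$, how much accuracy does each round of local privacy buy, and does this depend on $k$?**

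Our contributions are the following. They concern pure LDP with $\epsilon\le1$ and bounded data with $1\le\lambda_k\le\lambda_1\le4$ and $\lambda_{k+1}\le\sigma^2\le1/4$, where $\sigma$ is known.

1. For fixed $p$, we find the sample complexity up to a constant factor for all $\sigma$, $\epsilon$, $T$ and all sufficiently small errors. For fixed $T$ and large $N=n\epsilon^2$, the optimal squared error has the following order.

| Rank | Squared subspace distance |
|---|---|
| $k=1$ | $\sigma^2/N+e^{-\Theta(N)}$ |
| $k=2$ | $\sigma^2/N+\sigma/N^{T}+1/N^{2T}$ |
| $k\ge3$ | $\sigma^2/N+1/N^{T}$ |

2. For noiseless data, we show that the exponent is governed by the dimension of the support and is not determined by the covariance matrix. Every exponent in $(0,2/T]$ occurs in the sample complexity.

3. For noiseless row sparse data with fixed sparsity, we obtain matching bounds for every $p$, including $p\gg n$.

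Outside the sparse case our constants depend on $p$, and we do not determine this dependence.

## 2 Related Work

The closest work is [Wang and Xu, 2019], which treats one round and a sub-Gaussian class. In our normalization and for fixed $p$, its bounds read $\Omega(\sigma^2/N)$ and, under $(\epsilon,\delta)$-LDP, $O(\log(1/\delta)/N)$. Interactive methods appear in [Balcan et al., 2016; Chang et al., 2026]. In the central model, the benefit of a small $\lambda_{k+1}$ is studied in [Singhal and Steinke, 2021; Liu et al., 2022; Cai et al., 2024; Tsfadia, 2024]. To our knowledge, none of these works determines how the rate depends on the number of rounds.

Interaction is known to help in learning [Kasiviswanathan et al., 2011; Dagan and Feldman, 2020] and in estimation [Acharya et al., 2022; Butucea et al., 2023]. [Joseph et al., 2020] separate $T$ from $T+1$ rounds by pointer chasing, with a different problem for each $T$. Here one problem, finding a plane in $\mathbb R^3$, separates all levels with matching bounds.

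Our algorithms borrow several ideas. Rescaling by the current estimate is the recursive preconditioning of [Kamath et al., 2019; Biswas et al., 2020]. Public random signs come from frequency oracles [Bassily and Smith, 2015]. Collecting messages at many scales and decoding them in order appears in [Joseph et al., 2019]. Recovering from failures by zooming out is from [Brockett and Liberzon, 2000].

Our lower bound uses the information contraction of [Duchi et al., 2013] and the classical smoothing of the Radon transform [Natterer, 1986], in a form familiar from projection theorems [Mattila, 2015]. The new step is to control a Besov-type norm of the posterior from round to round.

## 3 Preliminaries

### 3.1 Local Differential Privacy with $T$ Rounds

A kernel $Q$ is an *$\epsilon$-randomizer* if $Q(S\mid x)\le e^\epsilon Q(S\mid x')$ for all $S,x,x'$.

**Definition 1.** Users $1,\dots,n$ hold i.i.d. records and share public randomness with a server. In round $t\le T$, the server uses the transcript so far to assign an $\epsilon_{i,t}$-randomizer to each user $i$, and all users reply simultaneously. The protocol is *$T$-round $\epsilon$-LDP* if $\sum_t\epsilon_{i,t}\le\epsilon$ for every user and transcript.

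The case $T=1$ is the non-interactive model. Our lower bounds allow users to speak repeatedly. In our algorithms each user speaks once.

### 3.2 Locally Private $k$-dimensional PCA

Let $X\in\mathbb R^p$ have mean zero and covariance $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. For $1\le k<p$, let $\Pi$ be the projector onto the top $k$ eigenspace $\mathcal S$. An estimate is a rank $k$ orthogonal projector $P$, and $P^\perp=I-P$.

We measure error in operator norm. This is equivalent to the subspace distance, since
$$\|P-\Pi\|^2\le\|\sin\Theta\|_F^2\le k\|P-\Pi\|^2 .$$

**Definition 2.** The sample complexity $n_T(\mathcal P,\alpha,\epsilon)$ is the least $n$ for which some $T$-round $\epsilon$-LDP protocol achieves $\|P-\Pi\|\le\alpha$ with probability at least $2/3$ under every law in $\mathcal P$.

## 4 Low Dimensional Case

### 4.1 Class of Distributions

Fix $B\ge3\sqrt k$. For $\sigma\in[0,1/2]$, let $\mathcal P(k,\sigma)$ consist of the mean zero laws with
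$$1\le\lambda_k\le\lambda_1\le4,\qquad\lambda_{k+1}\le\sigma^2,\qquad X^\top\Sigma^\dagger X\le B^2\ \text{ a.s.}$$
Then $|X|\le2B$ and $|\Pi^\perp X|\le B\sigma$. Consequently,
$$|P^\perp X|\le3Br\qquad\text{whenever }r\ge\max(\sigma,\|P-\Pi\|).\tag{1}$$
Unless stated otherwise, the positive constants $c,C,\alpha_0$ and those in $O(\cdot)$ depend only on $p$ and $B$.

### 4.2 Main Results

Define
$$\kappa=\min(k-1,2),\qquad D(\tau)=\frac{(\tau+\sigma)^{2-\kappa}}{\tau^2},\qquad\Psi=\frac{\sigma^2}{\alpha^2}+\log\frac1\alpha+T\,D(\alpha)^{1/T}.$$

**Theorem 1.** If $\epsilon\in(0,1]$, $\alpha\in(0,\alpha_0]$ and $1\le T\le\log(1/\alpha)$, then
$$n_T(\mathcal P(k,\sigma),\alpha,\epsilon)\ge c\,\Psi/\epsilon^2 .$$
The bound given by the first two terms of $\Psi$ holds for every $T$.

**Remark 1.** At $T=\lfloor\log(1/\alpha)\rfloor$, the third term of $\Psi$ is $O(\log(1/\alpha))$. By Theorem 2 below, further rounds save at most a constant factor.

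We now show that Theorem 1 is tight. The basic mechanism starts from a projector $P$ within $r\le1$ of $\Pi$. It collects messages that the server can later focus on a slab of smaller width $w$, although the users do not know where that slab will be.

Let $\eta=w/r\le1$ be a power of two, $M=P+rP^\perp$ and $R=5B$. Partition the ball of radius $R$ into cells $c$, each with a scale $\rho$ and a unit direction $v$:

- The central cell is $\{|x|\le R\eta\}$, with $\rho=\eta$ and arbitrary $v$.
- For each power of two $\rho\in(\eta,1]$, split the shell $R\rho/2<|x|\le R\rho$ according to the point $v$ nearest to $x/|x|$ in a maximal $(\eta/\rho)$-separated subset of the unit sphere.

Put $A_c=2R\,M\big(\rho vv^\top+\eta(I-vv^\top)\big)$. A point of a shell cell has the form $x=|x|v+\xi$ with $|\xi|\le R\eta$. Hence $|A_c^{-1}Mx|\le1$ for all $x\in c$, and the same holds in the central cell.

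**Algorithm 1** Hashed Covariance Mechanism

**Input:** $P,r,w$, a group of $m$ users, and independent public random signs $h_i(c)$.

1. User $i$ finds the cell $c$ containing $M^{-1}X_i$ and sets $W_i=A_c^{-1}X_i$. If there is no such cell, $W_i=0$.
2. The user sends $Y_i=h_i(c)W_iW_i^\top+\Xi_i$, where $\Xi_i$ is symmetric with independent $\mathrm{Laplace}(2p/\epsilon)$ entries on and above the diagonal.
3. Afterwards the server chooses a pilot projector $P_0$. Let $\mathcal T$ be the set of cells containing a point $x$ with $|Mx|\le2B$ and $|P_0^\perp Mx|\le3Bw$.
4. Let $\tilde P$ be the top $k$ eigenprojector of $\hat\Sigma=\frac1m\sum_i\sum_{c\in\mathcal T}h_i(c)A_cY_iA_c^\top$.
5. Output $\tilde P$ if $\|\tilde P-P_0\|\le2w$, and $P_0$ otherwise.

The entrywise $\ell_1$ norm of $W_iW_i^\top$ is at most $p$, so each message is $\epsilon$-private.

For $k\ge2$, Appendix B builds two one-round procedures. $\mathrm{Refine}(P,r,\tau)$ improves error $r$ to root mean square error $\tau$. $\mathrm{Test}(P,r)$ accepts error at most $r$ and rejects error above $6Br$. We combine them so that a failed round is repaired later, which avoids a union bound over rounds.

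**Algorithm 2** Zooming PCA ($k\ge2$)

**Input:** $\gamma=\frac12D(\alpha)^{-1/(\kappa T)}$ and $b=\lceil\log_2(C_0/\gamma)\rceil$, for a large constant $C_0$.

1. Start with an arbitrary $P$ and $r=1$.
2. In each of the first $T-1$ rounds, do the following.
   - For $i=0,\dots,b$, put $r_i=2^ir$ and $\tau_i=\max(\sigma,4^i2^{-b}r)$.
   - On disjoint fresh groups, run $P_i=\mathrm{Refine}(P,6Br_i,\tau_i)$ and $\mathrm{Test}(P,r_i)$, the latter with error probability $16^{-b}/(b+1)$.
   - If some test accepts, take the least such $i$ and set $(P,r)\leftarrow(P_i,\tau_i)$. Otherwise set $r\leftarrow2^br$.
3. Output $\mathrm{Refine}(P,\bar r,\alpha/3)$, where $\bar r=10(\gamma^{T-1}+4\sigma)+\alpha$.

**Theorem 2.** Under the conditions of Theorem 1, there is a $T$-round $\epsilon$-LDP protocol with at most $C\Psi/\epsilon^2$ users whose error is at most $\alpha$ with probability at least $4/5$, for every law in $\mathcal P(k,\sigma)$. For $k=1$ the protocol is non-interactive.

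Solving $\Psi\asymp N$ for $\alpha$ gives the table in the introduction.

**Remark 2.** Take $T=1$, $\sigma>0$ and $N\to\infty$. The squared error has order $\sigma^2/N$ for $k=1$, $\sigma/N$ for $k=2$, and $1/N$ for $k\ge3$. On our class, the eigenvalue dependence of Wang and Xu's lower bound is therefore right for $k=1$, and that of their upper bound is right for $k\ge3$. For $k=2$ the truth is the geometric mean of the two.

**Remark 3.** If $\sigma=N^{-\beta}$ for a fixed $\beta>0$, the least number of rounds that attains the rate $\sigma^2/N$ is exactly $\lceil1+\kappa\beta\rceil$.

## 5 Structured Latent Case

In Theorem 2, one round shrinks the error by a factor $\eta$ in one of two ways. Averaging costs $\eta^{-2}/\epsilon^2$ users. Hashing costs $\eta^{-(k-1)}/\epsilon^2$, in proportion to the number of cells the data can occupy. This suggests that the rank matters only through the size of the support.

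**Definition 3.** Let $U\sim\mu$ in $\mathbb R^k$ have mean zero and identity covariance. We call $\mu$ *$d$-dimensional* if there is a constant $K$ such that $0<|U|\le K$ and, for all $r\in(0,1]$:

- $U/|U|$ falls in any given ball of radius $r$ with probability at most $Kr^d$;
- $\operatorname{supp}\mu$ can be covered by $Kr^{-d}$ balls of radius $r$.

Let $\mathcal F(\mu)$ consist of the laws of $X=VU$, where $V\in\mathbb R^{p\times k}$ has singular values in $[1,2]$.

The uniform law on the sphere of radius $\sqrt k$ has $d=k-1$. The harmonics $U=\sqrt2(\cos j\phi,\sin j\phi)_{j\le k/2}$ of a uniform phase $\phi$ have $d=1$ for every even $k$. Every real $d\in(0,k-1]$ occurs: symmetrize an Ahlfors $d$-regular measure on the sphere under signed permutations of the coordinates.

**Theorem 3.** Let $\mu$ be a known $d$-dimensional law with $d>0$. For $\epsilon\in(0,1]$, $\alpha\in(0,\alpha_0]$ and $1\le T\le\log(1/\alpha)$,
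$$c\,T\alpha^{-\min(d,2)/T}\le\epsilon^2\,n_T(\mathcal F(\mu),\alpha,\epsilon)\le C\,T\alpha^{-\min(d,2)/T}\log\frac1\alpha ,$$
where $c,C,\alpha_0$ depend only on $p$ and $\mu$.

For a given $k$, all these classes have the same set of covariance matrices, yet their exponents differ.

## 6 High Dimensional Sparse Case

For $k<s\le p$, let $\mathcal P_s(k)$ consist of the laws in $\mathcal P(k,0)$ for which $\Pi$ has at most $s$ nonzero rows.

**Theorem 4.** For $\epsilon\in(0,1]$, $\alpha\in(0,\alpha_0]$ and $1\le T\le\log(1/\alpha)$,
$$n_T(\mathcal P_s(k),\alpha,\epsilon)=\Theta\left(\frac{\log(p/\alpha)+T\alpha^{-\min(k-1,2)/T}}{\epsilon^2}\right),$$
where $\alpha_0$ and the constants depend only on $s$ and $B$.

We leave open the optimal dependence on $p$ in Theorems 1 and 2, and whether the logarithm in Theorem 3 is needed.

## Appendix A: Lower Bounds in Theorems 1 and 3

We prove both bounds together. For Theorem 1, let $\mu$ be uniform on the sphere of radius $\sqrt k$, so that $d=k-1$. For Theorem 3, take the given $\mu$ and $\sigma=0$. In both cases define $D$ with $\kappa=\min(d,2)$, and write $N=n\epsilon^2$.

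### A.1 The hard family

Let $Z$ be independent of $U\sim\mu$, with the centered triangular density of variance one, so $|Z|\le\sqrt6$. For $a\in Q_0=[0,k^{-1/2})^k$, let $\mathbb P_a$ be the law of
$$X=(U,\ \langle a,U\rangle+\sigma Z,\ 0,\dots,0).$$
Its covariance is the sum of a rank $k$ matrix with nonzero eigenvalues in $[1,2]$ and $\sigma^2e_{k+1}e_{k+1}^\top$. Also $X^\top\Sigma^\dagger X\le|U|^2+Z^2$. So $\mathbb P_a$ belongs to the class in question.

Let $\zeta\in[0,1/4]$ be the least eigenvalue of the leading $(k+1)\times(k+1)$ block. Its eigenvector can be written as $(-y,1)$, and the eigenvalue equations give
$$a=(1-\zeta)y,\qquad\sigma^2=\zeta+\zeta(1-\zeta)|y|^2 .$$
Thus $|y|\le4/3$. The right side of the second equation has $\zeta$-derivative at least one, so $\zeta$, and hence $a$, is a Lipschitz function of $y$. The last column of the same block of $\Pi_a^\perp$ is $(-y,1)/(1+|y|^2)$. It follows that $|a-a'|\le C\|\Pi_a-\Pi_{a'}\|$.

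An $\alpha$-accurate protocol therefore yields $\hat a$ with $|\hat a-a|\le C_1\alpha$ with probability at least $2/3$.

### A.2 The likelihood of one round

Condition on the public randomness and the transcript before round $t$. Given $a$, the records remain independent. The law of $X_i$ is $\mathbb P_a$ tilted by $q_i(x)$, the likelihood ratio of that user's past messages under inputs $x$ and $0$. The function $q_i$ does not depend on $a$ and takes values in $[1/e,e]$.

Let $\nu_i$ be the law of the user's next message under input $0$. Under input $x$, the message has $\nu_i$-density $1+f_{i,z}(x)\ge1/e$, where $|f_{i,z}|\le2\epsilon_{i,t}$. With respect to $\nu=\bigotimes_i\nu_i$, the messages of the round have density
$$L(z\mid a)=\prod_i\left(1+\frac{\mathbb E_a[q_if_{i,z_i}]}{\mathbb E_a[q_i]}\right).$$
Write $\Delta g=\mathbb E_ag-\mathbb E_{a'}g$. Each factor is at least $1/e$, so bounding its KL divergence by its $\chi^2$ divergence gives
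$$\mathrm{KL}\big(L(\cdot\mid a)\,\|\,L(\cdot\mid a')\big)\le C\sum_i\int\Big(|\Delta(q_if_{i,z})|^2+\epsilon_{i,t}^2|\Delta q_i|^2\Big)\nu_i(dz).\tag{2}$$

Put $N_t=\sum_i\epsilon_{i,t}^2$, so that $\sum_tN_t\le N$ on every transcript. By (2) and the chain rule, the KL divergence between whole transcripts is at most
$$CN\cdot\mathrm{TV}(\mathbb P_a,\mathbb P_{a'})^2 .\tag{3}$$
This argument applies to any two data laws and any $T$.

For $\sigma>0$, we have $\mathrm{TV}(\mathbb P_a,\mathbb P_{a'})\le C|a-a'|/\sigma$. Testing two parameters at distance $3C_1\alpha$ gives $N\ge c\sigma^2/\alpha^2$. For any $\sigma$, Fano's inequality for $\lfloor c/\alpha\rfloor$ parameters at mutual distance at least $3C_1\alpha$ gives
$$N\ge c\log(1/\alpha).\tag{4}$$
For $k=1$ this completes the proof, because $TD(\alpha)^{1/T}\le T+D(\alpha)$ and $D(\alpha)=(1+\sigma/\alpha)^2$. From now on $\kappa>0$.

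### A.3 Smoothing at every scale

Divide $Q_0$ into dyadic cubes, those of level $j$ being translates of $2^{-j}Q_0$. Put $D_j=D(2^{-j})$. Then $2^\kappa\le D_{j+1}/D_j\le4$.

**Lemma 1.** Let $Q$ have level $j$, and let $l\ge j$. Draw $a$ uniformly from $Q$, and draw $a'$ uniformly from the level $l$ cube containing $a$. For every measurable $g$ with $|g|\le1$,
$$\mathbb E|\Delta g|^2\le C\,D_j/D_l .$$

*Proof.* Write $r=2^{-j}$, $\tau=2^{-l}$, $Q=a_0+rQ_0$ and $F(a)=\mathbb E_ag$. The density of $(a,a'-a)$ is at most $2^k$ times the uniform density on $Q\times(\tau Q_0-\tau Q_0)$. So it suffices to bound the average over $Q$ of $|F(a+h)-F(a)|^2$ for a fixed $h$ with $|h|\le\tau$.

Let $\theta=U/|U|$ and $g_\theta(u)=\mathbb E[g(U,|U|u+\sigma Z,0)\mid\theta]$. Then $F(a)=\mathbb E_\theta\,g_\theta(\langle a,\theta\rangle)$ and $|g_\theta|\le1$. If $\sigma>0$, then $g_\theta$ is $(C/\sigma)$-Lipschitz, because the density of $Z$ has an integrable derivative.

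Fix a smooth compactly supported $\chi$ equal to one on $[-2,2]$, and set $G_\theta(u)=\chi(u)\,g_\theta(\langle a_0,\theta\rangle+ru)$. Then
$$\|G_\theta\|_2\le C,\qquad\text{and for }\sigma>0,\quad\|G_\theta'\|_2\le C(1+r/\sigma).\tag{5}$$
For $x\in Q_0$ put $H(x)=F(a_0+rx+h)-F(a_0+rx)$. For any $\psi\in L^2(Q_0)$, Plancherel's identity applied to the marginal of $\psi$ along $\theta$ gives
$$\int H\psi=\frac1{2\pi}\,\mathbb E_\theta\int\big(e^{i\omega\langle h,\theta\rangle/r}-1\big)\,\hat G_\theta(\omega)\,\hat\psi(-\omega\theta)\,d\omega .\tag{6}$$

Let $\mathfrak m$ be the image of $(1+|\omega|)^d\,d\omega\otimes\mathrm{Law}(\theta)$ under $(\omega,\theta)\mapsto-\omega\theta$. Every unit ball has $\mathfrak m$-mass at most $C$. This is clear if its center $\xi$ has $|\xi|\le2$. Otherwise $|\omega|$ must be within one of $|\xi|$, and $\theta$ must be within $C/|\xi|$ of $\pm\xi/|\xi|$, which has probability $O(|\xi|^{-d})$.

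Take a Schwartz function $\varphi$ equal to one on $Q_0$. Since $\psi=\psi\varphi$, Cauchy–Schwarz gives $|\hat\psi|^2\le C\,|\hat\psi|^2*|\hat\varphi|$. Together with the bound on unit balls, this yields $\int|\hat\psi|^2d\mathfrak m\le C\|\psi\|_2^2$. Applying Cauchy–Schwarz in (6) and taking the supremum over unit $\psi$, we obtain
$$\|H\|_2^2\le C\,\mathbb E_\theta\int\min\{1,(\tau\omega/r)^2\}\,(1+|\omega|)^{-d}\,|\hat G_\theta(\omega)|^2d\omega .$$

The weight in this integral is at most $(\tau/r)^\kappa$. If $\tau\ge\sigma$, then $(\tau/r)^\kappa\le4D(r)/D(\tau)$, which proves the claim.

The weight is also at most $(\tau/r)^2|\omega|^{2-\kappa}$. If $\tau<\sigma$, Hölder's inequality and (5) give
$$\|H\|_2^2\le C(\tau/r)^2(1+r/\sigma)^{2-\kappa}\le C\,D(r)/D(\tau).\qquad\square$$

### A.4 Regularity of the posterior

After the first round the posterior is no longer uniform on a cube, so Lemma 1 cannot be applied to it directly. However, the unnormalized Bayes update is linear, and we can apply the lemma to each term of a signed expansion in cubes.

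Give $Q_0$ total measure one. Let $E_l$ denote averaging over level $l$ cubes, with $E_{-1}=0$, and define
$$\|\pi\|_*=\sum_{l\ge0}D_l^{1/4}\,\|(E_l-E_{l-1})\pi\|_1 .$$

**Lemma 2.** For every history before round $t$ and every $\pi\in L^1(Q_0)$,
$$\int\|\pi\,L(z\mid\cdot)\|_*\,\nu(dz)\le C_2(1+N_t)^{1/4}\,\|\pi\|_* .$$

*Proof.* First let $Q$ be a level $j$ cube and $u_z=1_Q\,L(z\mid\cdot)$. Since $\int\|u_z\|_1\,d\nu=|Q|$, the levels $l\le j$ contribute at most $CD_j^{1/4}|Q|$ to $\int\|u_z\|_*\,d\nu$.

For $l>j$, we have $\|(E_l-E_{l-1})u_z\|_1\le\|u_z-E_{l-1}u_z\|_1$. Draw $(a,a')$ as in Lemma 1 at level $l-1$. Pinsker's inequality, (2) and Lemma 1 give
$$\int\|u_z-E_{l-1}u_z\|_1\,d\nu\le|Q|\;\mathbb E\|L(\cdot\mid a)-L(\cdot\mid a')\|_{L^1(\nu)}\le C|Q|\min\Big\{1,\sqrt{N_tD_j/D_l}\Big\}.$$
Multiply by $D_l^{1/4}$ and sum over $l$. The terms grow geometrically while $D_l\le N_tD_j$ and decay geometrically afterwards. Hence
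$$\int\|u_z\|_*\,d\nu\le C(1+N_t)^{1/4}D_j^{1/4}|Q| .\tag{7}$$

In general, $\pi=\sum_j\sum_Q\pi_{j,Q}1_Q$ in $L^1$, where $\pi_{j,Q}$ is the value of $(E_j-E_{j-1})\pi$ on the level $j$ cube $Q$. Moreover,
$$\|\pi\|_*=\sum_{j,Q}D_j^{1/4}|\pi_{j,Q}|\,|Q| .$$
The function $L$ is bounded, and $\|\cdot\|_*$ is subadditive and lower semicontinuous on $L^1$. Summing (7) over the expansion proves the lemma. $\square$

Give $a$ the uniform prior, and let $\pi_t$ be the posterior density after round $t$. By homogeneity of the norm, Lemma 2 says that
$$\|\pi_t\|_*\Big/\prod_{t'\le t}C_2(1+N_{t'})^{1/4}$$
is a supermartingale. Its initial value is $D_0^{1/4}\le2$. On every transcript, $\prod_t(1+N_t)\le(1+N/T)^T$. Therefore
$$\mathbb E\|\pi_T\|_*\le2C_2^T(1+N/T)^{T/4}.$$

For any $J\ge0$, we have $E_J\pi_T\le2^{Jk}$ and $\|\pi_T-E_J\pi_T\|_1\le D_J^{-1/4}\|\pi_T\|_*$. So the posterior mass of the ball of radius $C_1\alpha$ around $\hat a$ is at most
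$$C(2^J\alpha)^k+D_J^{-1/4}\|\pi_T\|_* .$$
Its expectation is at least $2/3$. Take the largest $J$ for which the first term is at most $1/3$; it exists because $\alpha\le\alpha_0$. Then $2^{-J}\asymp\alpha$, so $D_J\asymp D(\alpha)$, and we obtain
$$D(\alpha)\le C^T(1+N/T)^T .$$
Thus $TD(\alpha)^{1/T}\le C(T+N)$. By (4) and $T\le\log(1/\alpha)$, the right side is $O(N)$. This proves Theorem 1 and the lower bound in Theorem 3. $\square$

## Appendix B: Proof of Theorem 2

### B.1 Analysis of Algorithm 1

We use the $\sin\Theta$ theorem [Davis and Kahan, 1970] in the following form. Suppose that a symmetric matrix $\hat\Sigma$ satisfies $\Pi\hat\Sigma\Pi\succeq\frac34\Pi$ and $\lambda_{k+1}(\hat\Sigma)\le\frac12$. Then its top $k$ eigenprojector is within $4\|\Pi^\perp\hat\Sigma\Pi\|$ of $\Pi$.

**Lemma 3.** Let $\sigma\le w\le r\le1$ and $\|P-\Pi\|\le r$. Suppose that $P_0$ is chosen independently of the group and its signs. Conditionally on any $P_0$ with $\|P_0-\Pi\|\le w$, the output $P'$ of Algorithm 1 satisfies
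$$\mathbb E\|P'-\Pi\|^2\le\frac{Cw^2(r/w)^{k-1}}{m\epsilon^2}.$$

*Proof.* By (1), $|M^{-1}X|\le R$ and the cell of $M^{-1}X$ belongs to $\mathcal T$. Hence $\mathcal E=\hat\Sigma-\Sigma$ has mean zero. For a fixed cell $c'$, both families $(h_i(c))_c$ and $(h_i(c)h_i(c'))_c$ are orthonormal. So for any matrix $G$,
$$\mathbb E\|G\mathcal E\|_F^2\le\frac C{m\epsilon^2}\sum_{c\in\mathcal T}\|GA_c\|^2\|A_c\|^2 .\tag{8}$$

Note that $\|\Pi^\perp M\|\le2r$ and $\|A_c\|\le2R\rho$. Let $x=|x|v+\xi$ be a point that places a shell cell in $\mathcal T$. Then $|\Pi^\perp Mx|\le Rw$, and so
$$|x|\,|\Pi^\perp Mv|\le Rw+2rR\eta=3Rw .$$
Since $|x|>R\rho/2$, we get $\|\Pi^\perp A_c\|\le Cw$. This bound also holds for the central cell, where $A_c=2R\eta M$.

The same point $x$ is within $Rw/r=R\eta$ of the $k$-dimensional subspace $M^{-1}\mathcal S$. So $v$ is within $C\eta/\rho$ of the unit sphere of that subspace. The directions at scale $\rho$ are $(\eta/\rho)$-separated, so a volume argument shows that $\mathcal T$ has at most $C(\rho/\eta)^{k-1}$ cells of this scale. Summing over $\rho$ gives $\sum_{c\in\mathcal T}\|A_c\|^2\le C\eta^{1-k}$. With $\Lambda=\eta^{1-k}/(m\epsilon^2)$, (8) yields
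$$\mathbb E\|\mathcal E\|^2\le C\Lambda,\qquad\mathbb E\|\Pi^\perp\mathcal E\|^2\le Cw^2\Lambda .$$

If $\|\mathcal E\|\le1/4$, the $\sin\Theta$ theorem gives $\|\tilde P-\Pi\|\le4\|\Pi^\perp\mathcal E\|$. The complementary event has probability at most $C\Lambda$. Step 5 ensures that $\|P'-\Pi\|\le\min(\|\tilde P-\Pi\|,3w)$, and the lemma follows. $\square$

### B.2 Refine and Test

**Lemma 4.** Let $k\ge2$, $\sigma\le r$ and $0<\tau\le r$. There is a one-round procedure $\mathrm{Refine}(P,r,\tau)$ with $O(r^\kappa D(\tau)/\epsilon^2)$ users whose output $P'$ is always within $4r$ of $P$. If $\|P-\Pi\|\le r$, then $\mathbb E\|P'-\Pi\|^2\le\tau^2$.

*Proof.* Projectors are within distance one of each other. So we may return $P$ if $\tau\ge1$, and otherwise replace $r$ by $\min(r,1)$. It suffices to obtain mean square error $O(\tau^2)$, since we can then shrink $\tau$ by a constant factor.

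For $k\ge3$, apply Lemma 3 with $w=r$, $P_0=P$ and $m=\lceil r^2/(\tau\epsilon)^2\rceil$.

For $k=2$, let $J$ be the largest integer with $2^{-J}r\ge\max(\tau,\sigma)$, and put $w_l=2^{l-J}r$ for $0\le l\le J$. Disjoint groups run steps 1 and 2 of Algorithm 1 at all these widths simultaneously. The server then decodes the levels $l=J,\dots,0$ in order, starting with the pilot $P$.

At a level $l\ge1$, use $C(l+\log(w_0/\tau))$ groups, each of size $Cr/(w_l\epsilon^2)$. If the pilot is within $w_l$ of $\Pi$, Lemma 3 shows that each group's output is within $w_l/6$ of $\Pi$ with probability at least $0.9$. As the next pilot, select an output that has more than half of the outputs within $w_l/3$ of it. If there is none, keep the pilot. By Hoeffding's inequality, the new pilot is within $w_l/2=w_{l-1}$ of $\Pi$, except with probability $8^{-l}(\tau/w_0)^2$.

At level $0$, use one group of size $\lceil rw_0/(\tau\epsilon)^2\rceil$. Given a valid pilot, its mean square error is $O(\tau^2)$.

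Level $l$ moves the estimate by at most $2w_l$, so the total movement is at most $4r$. If the first failure occurs at level $l$, the final error is at most $5w_l$. Failures therefore add at most
$$\sum_{l\ge1}25w_l^2\,8^{-l}(\tau/w_0)^2=O(\tau^2)$$
to the mean square error. The number of users, multiplied by $\epsilon^2$, is
$$O\Big(\frac r{w_0}\Big(1+\log\frac{w_0}\tau\Big)+\frac{rw_0}{\tau^2}\Big)=O(rD(\tau)).\qquad\square$$

For $r\ge\sigma$, the procedure $\mathrm{Test}(P,r)$ estimates $\Pr(|P^\perp X|>3Br)$ by randomized response. Put $\delta=\|P-\Pi\|$.

- If $\delta\le r$, this probability is zero by (1).
- If $\delta>6Br$, it is at least $\Pr(|P^\perp X|>\delta/2)\ge1/(12B^2)$. Indeed, $\mathbb E|P^\perp X|^2\ge\operatorname{tr}(P^\perp\Pi)\ge\delta^2$, while $|P^\perp X|\le3B\delta$.

So $O(\log(2/\beta)/\epsilon^2)$ users suffice to accept in the first case and reject in the second, with error probability $\beta$.

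### B.3 The case $k\ge2$

Algorithm 2 maintains $r\ge\sigma$. Consider the potential
$$\Phi=\max(r,\delta^2/r)\ge\delta,$$
which equals one initially. Condition on the current state, and let primes denote the next state. The tests are independent of the outputs $P_i$. There are three cases.

*No test errs, and $i$ is the least accepted index.* Then $\delta\le6Br_i$, so Lemma 4 applies. Also either $i=0$ or $\delta>2^{i-1}r$, so $4^ir\le4\Phi$. Given the test results,
$$\mathbb E\Phi'\le\tau_i+\mathbb E\delta'^2/\tau_i\le2\tau_i\le2\sigma+8\cdot2^{-b}\Phi .$$

*No test errs, and all reject.* Then $\delta>2^br$, and $\Phi'=2^{-b}\Phi$.

*Some test errs.* This has probability at most $16^{-b}$. We always have $\delta'\le\delta+24B\,2^br$ and $2^{-b}r\le r'\le2^br$, so $\Phi'\le C8^b\Phi$.

Combining the cases, for a large enough $C_0$,
$$\mathbb E\Phi'\le C_02^{-b}\Phi+2\sigma\le\gamma\Phi+2\sigma .$$
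Since $\gamma\le1/2$, after $T-1$ rounds we have $\mathbb E\delta\le\gamma^{T-1}+4\sigma$. So $\delta\le\bar r$ with probability at least $9/10$. In that event, the last call has error at most $\alpha$ with probability at least $8/9$. The overall success probability is at least $4/5$.

It remains to count users. Since $\tau_i\ge\sigma$, we have $D(\tau_i)\le2\tau_i^{-\kappa}$. Each of the first $T-1$ rounds therefore uses $\epsilon^{-2}$ times
$$O\Big(b^2+\sum_{i=0}^b2^{\kappa(b-i)}\Big)=O(2^{\kappa b})=O\big(D(\alpha)^{1/T}\big)$$
users. The last round uses $\epsilon^{-2}$ times
$$O(\bar r^\kappa D(\alpha))=O\big(D(\alpha)^{1/T}+\sigma^2/\alpha^2\big).$$
The total is $O(\Psi/\epsilon^2)$.

### B.4 The case $k=1$

We need a standard frequency oracle. A user with label $c$ applies randomized response to the public sign $h_i(c)$. The result is rescaled to an unbiased value $Y_i$, with $|Y_i|\le3/\epsilon$. For a set $\mathcal T$ of labels, the statistic
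$$\frac1m\sum_iY_i\sum_{c\in\mathcal T}h_i(c)$$
is unbiased for the mass of $\mathcal T$. It is sub-Gaussian with variance proxy $O(|\mathcal T|/(m\epsilon^2))$. A union bound gives the following.

**Lemma 5.** The masses of $J$ given label sets, each of size at most $q$, can all be estimated to a fixed constant accuracy with probability $1-\beta$, in one round with $O(q\log(2J/\beta)/\epsilon^2)$ users.

Let $u=\max(\alpha,\sigma)$. If $|X|\ge1/2$, label $X$ by the point nearest to $X/|X|$ in a maximal $u$-separated subset of the sphere. Otherwise give it a dummy label.

Since $\mathbb E|X|^2\ge1$ and $|X|\le2B$, the non-dummy labels have total mass at least $3/(16B^2)$. Those of positive mass lie within $Cu$ of the line $\mathcal S$, so there are only $O(1)$ of them, and one has mass at least $c$. By Lemma 5, with $O(\log(1/\alpha)/\epsilon^2)$ users, the non-dummy label with the largest estimate has positive mass with probability at least $0.9$. Its span gives a pilot within $C_3u$ of $\Pi$, where $C_3\ge1$.

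In the same round, another group runs Algorithm 1 with $r=1$ and with $w$ the least power of two that is at least $\min(1,C_3u)$. By Lemma 3, $O(w^2/(\alpha\epsilon)^2)$ users give error at most $\alpha$ with conditional probability at least $0.9$. Since $w^2/\alpha^2=O(1+\sigma^2/\alpha^2)$, Theorem 2 follows. $\square$

## Appendix C: Upper Bound in Theorem 3

If $d\ge2$, then $k\ge3$, and Theorem 2 applies because $\mathcal F(\mu)\subset\mathcal P(k,0)$ for $B\ge K$.

Let $d<2$. We show that one round reduces an error bound $r\le1$ to $C\eta r$, for any sufficiently small $\eta$.

Put $M=P+rP^\perp$ and $V'=M^{-1}V$. Since $\|M^{-1}\Pi\|\le2$ and $\|M\|\le1$, the singular values of $V'$ lie in $[1,4]$. Label each user by the grid cube of side $\eta$ containing $M^{-1}X=V'U$. For each $W$ in an $\eta$-net of $\{W\in\mathbb R^{p\times k}:\|W\|\le4\}$, let $\mathcal T_W$ be the set of cubes within distance $K\eta$ of $W\operatorname{supp}\mu$. There are $O(\eta^{-pk})$ such sets, each has size $O(\eta^{-d})$, and one has mass one.

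Apply Lemma 5 with accuracy $1/(4K^2)$ and $\beta=1/(3T)$, and select the $W$ with the largest estimate. On success, the event $A$ that $V'U$ lies in a cube of $\mathcal T_W$ has probability at least $1-1/(2K^2)$. Hence $\mathbb E[UU^\top1_A]\succeq I/2$.

Let $\mathcal S_W$ be a $k$-dimensional subspace containing the columns of $W$, with projector $P_W$. Then
$$\tfrac12\|P_W^\perp V'\|_F^2\le\mathbb E\big[|P_W^\perp V'U|^2\,1_A\big]\le C\eta^2 .$$
So $\mathcal S_W$ is within $C\eta$ of $M^{-1}\mathcal S$.

The new estimate is $M\mathcal S_W$. Write a unit vector of $\mathcal S_W$ as $z=z'+\xi$, with $z'\in M^{-1}\mathcal S$ and $|\xi|\le C\eta$. Then
$$|\Pi^\perp Mz|\le2r|\xi|,\qquad|Mz|\ge|z'|/2-|\xi|\ge1/4 .$$
The new error is therefore at most $C\eta r$.

Start from $r=1$ and repeat $T$ times with $\eta=c\alpha^{1/T}$. With probability at least $2/3$, the final error is at most $\alpha$. Each round uses
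$$O\big(\eta^{-d}\log(T/\eta)/\epsilon^2\big)=O\big(\alpha^{-d/T}\log(1/\alpha)/\epsilon^2\big)$$
users. $\square$

## Appendix D: Proof of Theorem 4

*Lower bound.* The hard family of Appendix A uses only $k+1\le s$ coordinates. So Theorem 1 in dimension $k+1$ gives all terms except $\log p$. For that term, apply Fano's inequality and (3) to the uniform laws on the spheres of radius $\sqrt k$ in $\lfloor p/k\rfloor$ orthogonal coordinate subspaces. If $p/k$ is bounded by a constant, the term is absorbed by $\log(1/\alpha)$.

*Upper bound.* Hash the coordinates publicly into $20s^2$ buckets, and let each user sum the coordinates in each bucket. With probability at least $39/40$, the hash is injective on the nonzero rows of $\Pi$, and thus only relabels them. Run Theorem 2 on the hashed records with accuracy $\alpha/2$.

In the first round, each user of a separate group takes a uniformly chosen nonzero coordinate of the record as a label, with a dummy label if $X=0$. Since $X_j^2\le B^2\,\mathbb EX_j^2$, each nonzero row of $\Pi$ has label mass at least $1/(sB^2)$. All other rows have mass zero. By Lemma 5, $O(\log p/\epsilon^2)$ users identify the nonzero rows with probability at least $0.95$.

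Restrict the estimated projector to the buckets of these rows, and undo the relabeling. The resulting symmetric matrix is within $\alpha/2$ of $\Pi$. By Weyl's inequality it is also within $\alpha/2$ of its own top $k$ eigenprojector, which we output. The total failure probability is less than $1/3$. $\square$
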